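# The Price of Task Curvature in Expert Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

A federated client often holds a mixture of several latent tasks. The server would like to recover one expert per task from the uploaded models and a small public set. Salehi et al. (2026) bound the recovery error by a multiple of $\varepsilon+\rho$, where $\varepsilon$ is the impurity of the best anchor client and $\rho$ is the dispersion of the task covariances. We determine how far this can be improved in Gaussian linear regression. Let $\eta$ be the parametric squared error of the pooled client data. If no client is purer than $1-\varepsilon$, the minimax squared error is of order $\eta^{\omega}$, where $\omega=\omega(\varepsilon,\rho)$ is an explicit ratio of elliptic integrals lying strictly between 0 and 1. Recovery without anchors is therefore consistent, but any fixed dispersion makes it polynomially slower. For $M$ tasks and Dirichlet$(a)$ clients, the rate is $\eta\log^{2(M-1)a}(1/\eta)$. With enough public data, a spectral estimator attains both rates without knowing the mixtures, whereas every extractor confined to the convex hull of the uploads is polynomially worse. Finally, no fixed number of additional gradient rounds changes the exponent $\omega$.

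## 1 Introduction

Models trained on different blends of the same tasks carry information about the individual tasks. Salehi, Mahdavi, Mahyari and Amini (2026), cited below as SMMA, make this precise for federated learning. Under squared loss and a feature covariance common to all tasks, each client optimum is a barycenter of the task experts. Their method, FedSEE, recovers an expert by minimizing a public task loss over the convex hull of the uploads.

Two quantities limit their guarantee. One is the impurity $\varepsilon$ of the purest client for each task, called its *anchor*. The other is the dispersion $\rho$ of the task covariances, which bends the set of client optima. Their general-loss recovery theorem gives error $O(\varepsilon+\rho)$ even with exact uploads. For a common covariance, they observe that the need for anchors comes from the convex-hull constraint and is not information-theoretic. They leave a sharper treatment of curvature variation as future work.

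We show that neither quantity creates an error floor. Together, however, they create an information-theoretic obstruction, which we compute exactly. Suppose that $N$ clients each upload a least-squares fit to $n$ samples in dimension $d$. Put $\eta=d/(Nn)$ and $A=(M-1)a$. For every fixed $\rho>0$, in the regime of Section 2, the squared errors are as follows.

| Client mixtures | Any convex-hull extractor | Minimax rate |
|---|---|---|
| Dirichlet$(a)$ | $\gtrsim\eta^{2/(2+A)}$ | $\asymp\eta\log^{2A}(1/\eta)$ |
| Dirichlet$(a)$, no client purer than $1-\varepsilon$ | $\gtrsim 1$ | $\asymp\eta^{\omega(\varepsilon,\rho)}$ |

The contributions are the following.

- **Lower bounds.** Mixtures of regression tasks can encode any bounded analytic function on a slit plane, along a direction that the public data cannot locate. This gives both lower bounds, even for a server that is told the mixtures (Theorem 1).
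- **Matching estimators.** Signed combinations of the uploads attain both rates up to constants. Unknown mixtures cost only an additive public-sample term (Theorem 2).
- **Limits of convex extraction.** The convex-hull constraint loses a polynomial factor even when anchors exist. With FedSEE's balancing constraint, extraction from the upload pool is inconsistent (Theorem 3).
- **Additional rounds.** For messages of accuracy $\delta$, removing the exponent takes $\Theta(\log(1/\delta))$ gradient rounds (Theorem 4).

**Closest work.** SMMA's lower bounds concern servers without task-labeled data, so they do not apply to supervised extraction. Sharp rates are known for multi-task regression with an exactly low-dimensional shared structure (Niu et al., 2024; Cai et al., 2026). Here the client optima lie on a curved manifold, and the target is at or beyond the edge of its observed part. Fractional exponents are classical in analytic continuation (Demanet and Townsend, 2019; Trefethen, 2020). What is new here, to our knowledge, is the two-sided reduction of expert recovery to a continuation problem, and the rates that follow from it. Appendix A credits the techniques used.

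## 2 Problem Formulation

We use SMMA's model with a scalar output and Gaussian features. There are $M\ge2$ tasks. Under the task distribution $\mathcal P_m$,
$$x\sim\mathcal N(0,\Phi_m)\ \text{in }\mathbb R^d,\qquad y=\langle\theta_m^*,x\rangle+\zeta,\qquad \zeta\sim\mathcal N(0,1)\ \text{independent of }x .$$

**Assumption 1 (Bounded Dispersion).** Fix $\rho>0$ and let $\kappa=1+\rho$. The unknown instance satisfies $I\preceq\Phi_m\preceq\kappa I$ and $\|\theta_m^*\|\le1$ for every $m$.

SMMA's dispersion parameter $\rho_\Phi$ is then at most $\rho$. A client with mixture $\alpha\in\Delta^{M-1}$ samples from $\sum_m\alpha_m\mathcal P_m$. Its population optimum is
$$\theta(\alpha)=\Phi(\alpha)^{-1}\mu(\alpha),\qquad \Phi(\alpha)=\sum_m\alpha_m\Phi_m,\qquad \mu(\alpha)=\sum_m\alpha_m\Phi_m\theta_m^* .$$
In particular $\|\theta(\alpha)\|\le\kappa$.

**Assumption 2 (Client Population).** Fix $a>0$ and $\varepsilon\in[0,1/2)$. The mixtures $\alpha_1,\dots,\alpha_N$ are i.i.d. from $\Pi$, the symmetric Dirichlet$(a)$ law conditioned on $\mathcal A=\{\alpha:\max_m\alpha_m\le1-\varepsilon\}$.

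The server has $n_0$ labeled public samples from each task. It also receives one upload $\hat\theta_i$ per client, independent of the public samples. We consider two upload models.

- **Least squares (LS).** Client $i$ uploads the ordinary least-squares fit to its $n$ samples. Put $\eta=d/(Nn)$.
- **Bounded error (BE).** An adversary chooses uploads with $\|\hat\theta_i-\theta(\alpha_i)\|\le\delta$, as in SMMA's finite-sample analysis. Put $\eta=\delta^2$. We use this model only when $\varepsilon>0$.

Positive constants $c,C,c_0,C_0,\dots$ depend only on $(M,a,\varepsilon,\rho)$ unless stated otherwise.

**Assumption 3 (Scaling).** For a sufficiently small $c_0$ and a sufficiently large $C_0$,
$$\eta\le c_0,\qquad \min\{N,d\}\ge\log^{C_0}(1/\eta),\qquad n_0\le c_0d .$$
In model LS, also $N\le c_0\min\{d,\,n/d\}$.

The condition on $n_0$ says that the public set is too small to learn an expert by itself. The condition $N\lesssim n/d$ keeps the bias of a local fit below the noise of the average, as is usual in one-shot estimation.

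By symmetry we estimate the first expert. The minimax risk is
$$\mathcal R^*=\inf_{\tilde\theta}\ \sup\ \mathbb E\|\tilde\theta-\theta_1^*\|^2 ,$$
where the supremum is over instances, and in model BE also over adversaries. We write $\mathcal R^*_{\rm known}\le\mathcal R^*$ for the same risk when the server is also given the mixtures.

## 3 A Minimax Theory of Expert Recovery

This section describes the geometry, states the rates, and then examines convex extraction and additional rounds. All proofs are in Appendix B.

### 3.1 Curved Geometry of Client Optima

Write a mixture as $\alpha=(1-t)e_1+t\beta$, where $\beta$ is a mixture of the tasks $2,\dots,M$. Let $s=(1-t)/t$ be the odds of task 1.

**Lemma 1 (Resolvent Form).** The matrix $S=\Phi_1^{-1/2}\Phi(\beta)\Phi_1^{-1/2}$ has spectrum in $[1/\kappa,\kappa]$, and
$$\theta(\alpha)-\theta_1^*=\Phi_1^{-1/2}\,S(sI+S)^{-1}\,\Phi_1^{1/2}\,(\theta(\beta)-\theta_1^*).$$

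For fixed $\beta$, the client optimum is thus a rational function of $s$, and the expert is its value at $s=\infty$. The poles lie in $\mathcal J$ and the observed odds lie in $\mathcal I$, where
$$\mathcal J=[-\kappa,-1/\kappa],\qquad \mathcal I=[s_0,s_1],\qquad s_1=\frac{1-\varepsilon}{\varepsilon},\qquad s_0=\begin{cases}0,&M\ge3,\\ 1/s_1,&M=2.\end{cases}$$
For $\varepsilon>0$, put $D(s)=(s+\kappa)(s+1/\kappa)(s-s_0)(s-s_1)$ and define
$$\omega(\varepsilon,\rho)=\int_{-\infty}^{-\kappa}\frac{ds}{\sqrt{D(s)}}\ \Big/\ \int_{-1/\kappa}^{s_0}\frac{ds}{\sqrt{D(s)}} .\tag{1}$$
This is the harmonic measure of $\mathcal I$, seen from $\infty$, in the complement of $\mathcal I\cup\mathcal J$.

**Proposition 1 (Size of the Exponent).** We have $0<\omega<1$. For $\rho\le1$ and $\varepsilon\le1/4$, with absolute constants,
$$1-\omega\asymp\frac{\sqrt\varepsilon}{\log(2/\rho)} .$$
For fixed $\varepsilon$ and $\rho\to\infty$, we have $\omega\asymp\rho^{-1/2}$.

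The loss in the exponent therefore disappears only logarithmically as the covariances align. For $M\ge3$, $\varepsilon=1/4$ and $\rho=1$, formula (1) gives $\omega\approx0.6$.

### 3.2 Sharp Recovery Rates

With $A=(M-1)a$, define
$$\mathfrak r(\eta)=\begin{cases}\eta^{\,\omega(\varepsilon,\rho)},&\varepsilon>0,\\ \eta\log^{2A}(1/\eta),&\varepsilon=0.\end{cases}$$

**Theorem 1 (Minimax Lower Bound).** Under Assumptions 1–3, $\mathcal R^*_{\rm known}\ge c\,\mathfrak r(\eta)$.

In the hard instances, each expert is at distance at least $c$ from the affine hull of the others. The bound does not rely on a degenerate simplex.

For the upper bound, let $\mathcal V_p$ be the span of the top $p$ left singular vectors of $\hat\Theta=[\hat\theta_1,\dots,\hat\theta_N]$, or its whole column space if the rank is smaller. *Spectral extraction* minimizes the public squared loss of task 1 over $\mathcal V_p$.

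**Theorem 2 (Matching Upper Bound).** Under Assumptions 1–3, $\mathcal R^*_{\rm known}\le C\,\mathfrak r(\eta)$. Moreover, if $p\ge C\log^{M-1}(1/\eta)$ and $n_0\ge2p+2$, spectral extraction satisfies
$$\mathbb E\|\tilde\theta-\theta_1^*\|^2\le C\Big(\mathfrak r(\eta)+\frac{p}{n_0}\Big).$$

Hence $\mathcal R^*_{\rm known}\asymp\mathfrak r(\eta)$. The same holds for $\mathcal R^*$ whenever
$$C\log^{M-1}(1/\eta)/\mathfrak r(\eta)\le n_0\le c_0d .$$
For fixed $N$ and $\eta$, this range is nonempty once $d$ is large. Spectral extraction uses neither the mixtures nor their law.

**Remark 1 (Common Covariance).** If all $\Phi_m$ coincide, then $\theta(\alpha)$ is affine, and linear extrapolation gives the expected rate $\eta$ for every $\varepsilon$ (Appendix B.5). The fractional exponent and the logarithmic factor are both caused by curvature variation.

### 3.3 Limits of Convex Extraction

FedSEE returns a point $\sum_iw_i\hat\theta_i$ with $w\in\Delta^{N-1}$. Its balanced-transport constraint also forces $w_i\le M/N$.

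**Theorem 3 (Cost of the Convex Hull).** Consider model LS under Assumptions 1–3. There is an instance on which every estimator with values in the convex hull of the uploads has risk at least $c$ if $\varepsilon>0$, and at least $c\,\eta^{2/(2+A)}$ if $\varepsilon=0$. If the weights also satisfy $w_i\le M/N$, the risk is at least $c$ in both cases.

This holds even if the weights are chosen with knowledge of $\theta_1^*$. For SMMA's $M=6$ and concentrations $a=0.1,\ 0.5,\ 1$, the exponent $2/(2+A)$ equals $4/5,\ 4/9,\ 2/7$. The minimax exponent is 1 in all three cases.

### 3.4 Additional Communication Rounds

Extend model BE, with known mixtures, by $T$ further rounds. In each round the server broadcasts at most $Q$ points $z$ of the unit ball. For each point, client $i$ returns its half-gradient $\Phi(\alpha_i)z-\mu(\alpha_i)$ with an adversarial error of norm at most $\delta$.

**Theorem 4 (Rounds Needed to Remove the Exponent).** Suppose Assumptions 1 and 2 hold with $\varepsilon>0$.

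(a) For every $\rho'\in(0,\rho)$ there is $c>0$, depending also on $\rho'$, with the following property. For all $\delta\le c$, all $T,Q,N,n_0$, and all sufficiently large $d$, every server has worst-case risk at least $c^{\,T+1}\delta^{2\omega(\varepsilon,\rho')}$.

(b) Under Assumption 3, $C\log(1/\delta)$ rounds with $Q=1$ suffice for risk $C\delta^2$.

Since $\omega$ is continuous in $\rho$, the high-dimensional risk remains $\delta^{2\omega+o(1)}$ whenever $T=o(\log(1/\delta))$.

## 4 Conclusion and Future Work

When task covariances differ, recovering an expert from mixed uploads is a problem of analytic continuation. The dispersion determines where the poles can lie, and the anchors determine how close the observations come to the target. An error floor of order $\varepsilon+\rho$ can always be avoided in this model, but the squared error cannot be made smaller than order $\mathfrak r(\eta)$.

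Several questions remain. We have not tracked the dependence of the constants on $M$, or shown that the term $\log^{M-1}(1/\eta)/n_0$ is sharp. For $N\gg n/d$, the bias of local least squares matters and the LS rate may change. The lower bounds cover uploaded optima and gradients, but not Gram matrices or models trained jointly with a router. The corresponding rates under cross-entropy are also open.

## Appendix A Related Work

**Mixtures and shared representations.** The client-mixture model appears in Marfoq et al. (2021). The extraction problem and the formula for $\theta(\alpha)$ are taken from SMMA. Estimating a subspace and then regressing within it is standard (Tripuraneni et al., 2021), as are signed combinations of models (Ilharco et al., 2023). We claim no novelty for either device. Niu et al. (2024) allow client-specific covariances and estimate a subspace containing the moment vectors, which here are the $\mu(\alpha_i)$. That subspace does not determine $\theta_1^*$ when $\Phi_1$ is unknown. The bias–variance analysis of one-shot averaging follows Zhang et al. (2013).

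**Analytic continuation.** Power laws for noisy continuation are studied by Demanet and Townsend (2019), Grabovsky and Hovsepyan (2019), and Trefethen (2020). Grabovsky (2021) treats Stieltjes functions. Our extremal functions are Chebyshev-type constructions of the kind used in approximation on several intervals (Widom, 1969). The passage from a weight function to sampled clients uses the argument of Cohen et al. (2013).

**Round complexity.** Theorem 4 attaches a tridiagonal chain (Nesterov, 2004; Arjevani and Shamir, 2015) to our hard instance. The chain is hidden by a random rotation, as in Woodworth and Srebro (2016).

## Appendix B Theoretical Results and Proofs

**Notation.** Let $q=\rho/\kappa<1$. Let $L\asymp\log(1/\eta)$ be the least integer with $q^L\le\eta$. For $\lambda\in[1/\kappa,\kappa]$, put
$$g_\lambda=\frac{\lambda}{s+\lambda}=\frac{t\lambda}{1-t+t\lambda}.$$
Let $\Xi$ be the $d\times N$ matrix with columns $\hat\theta_i-\theta(\alpha_i)$.

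Call $F$ *admissible off* a real segment $\mathcal K$ if it is bounded and analytic on $(\mathbb C\cup\{\infty\})\setminus\mathcal K$ and satisfies $F(\bar s)=\overline{F(s)}$. Collapse Cauchy's formula onto $\mathcal K$, using Fatou's boundary-value theorem and dominated convergence. This gives
$$F(s)=F(\infty)+\int_{\mathcal K}\frac{\varphi(x)}{s-x}\,dx,\qquad \varphi(x)=-\frac1\pi\operatorname{Im}F(x+i0).\tag{2}$$

### B.1 Geometry and Realization

**Proof of Lemma 1.** Both $\Phi_1$ and $\Phi(\beta)$ lie between $I$ and $\kappa I$, which gives the spectrum of $S$. Also,
$$\mu(\alpha)-\Phi(\alpha)\theta_1^*=t\,\Phi(\beta)(\theta(\beta)-\theta_1^*),\qquad \Phi(\alpha)=t\,\Phi_1^{1/2}(sI+S)\Phi_1^{1/2}.$$
Multiply the first identity by $\Phi(\alpha)^{-1}$. ∎

Consequently, for every $\beta$ and every finite signed measure $\sigma$ on $[0,1]$ of total mass one,
$$\Big\|\int\theta((1-t)e_1+t\beta)\,d\sigma(t)-\theta_1^*\Big\|\le C\max_\lambda\Big|\int g_\lambda\,d\sigma\Big|.\tag{3}$$

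The truncated Neumann series $\theta_L(\alpha)=\kappa^{-1}\sum_{j<L}(I-\Phi(\alpha)/\kappa)^j\mu(\alpha)$ is a polynomial of degree at most $L$. It satisfies
$$\|\theta(\alpha)-\theta_L(\alpha)\|=\|(I-\Phi(\alpha)/\kappa)^L\theta(\alpha)\|\le\eta\,\|\theta(\alpha)\|\le\kappa\eta.\tag{4}$$
The function $g_\lambda$ is itself a client optimum. It comes from two scalar tasks with variances $\max\{1,1/\lambda\}$ and $\max\{1,\lambda\}$ and with experts $0$ and $1$. So (4) provides polynomials $p_\lambda(t)$ of degree at most $L$, continuous in $\lambda$, with $p_\lambda(0)=0$ and $|g_\lambda-p_\lambda|\le\eta$ on $[0,1]$.

The next lemma is a converse to Lemma 1.

**Lemma 2 (Realization).** Let $F$ be admissible off $\mathcal J$ with $|F|\le1$. There are an instance of dimension $L+M+3$ satisfying Assumption 1, a unit vector $v$, and a number $c_F\in[c,1]$ such that $f(\alpha)=\langle v,\theta(\alpha)\rangle$ satisfies
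$$f(e_1)=c_FF(\infty),\qquad |f(\alpha)-c_FF(s)|\le C\eta\quad\text{for all }\alpha .$$

**Proof.**

**Step 1. Discretize.** By (2), $F=F(\infty)+\int g_\lambda\,d\nu(\lambda)$ with $d\nu=\varphi(-\lambda)\,d\lambda/\lambda$. The total variation of $\nu$ is at most $C_1=(2/\pi)\log\kappa$.

Apply Carathéodory's theorem to the compact set $\{\pm p_\lambda\}$, which lies in a space of dimension $L+1$. It gives
$$\int p_\lambda\,d\nu=\sum_{j=1}^{L+2}b_jp_{\lambda_j},\qquad\sum_j|b_j|\le C_1 .$$
Hence $F(\infty)+\sum_jb_jg_{\lambda_j}$ is within $2C_1\eta$ of $F$ for $t\in[0,1]$, with equality at $t=0$.

**Step 2. Build the tasks.** Use diagonal covariances and put $\tau=\frac12(1+C_1)^{-1/2}$.

- In coordinate $0$, every task has variance 1 and coefficient $\tau F(\infty)$.
- In coordinate $j\in\{1,\dots,L+2\}$, task 1 has variance $\max\{1,1/\lambda_j\}$ and coefficient 0. Every other task has variance $\max\{1,\lambda_j\}$ and coefficient $\tau\operatorname{sign}(b_j)|b_j|^{1/2}$.
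- In the last $M$ coordinates, all variances are 1 and task $m$ has coefficient vector $e_m/2$.

Every expert has norm at most 1. The last block keeps it at distance at least $1/2$ from the affine hull of the others.

Let $v'=(1,|b_1|^{1/2},\dots,|b_{L+2}|^{1/2},0,\dots,0)$. Then $\langle v',\theta(\alpha)\rangle=\tau\big(F(\infty)+\sum_jb_jg_{\lambda_j}\big)$. Take $v=v'/\|v'\|$ and $c_F=\tau/\|v'\|$. ∎

### B.2 Extremal Functions

Let $\varepsilon>0$. The Schwarz–Christoffel integral $\int ds/\sqrt{D(s)}$ maps the upper half-plane onto a rectangle. Its sides are the images of $\mathcal J$, the inner gap $(-1/\kappa,s_0)$, $\mathcal I$, and the outer gap through $\infty$. Opposite sides have equal length, so
$$1-\omega=\int_{s_1}^\infty\frac{ds}{\sqrt D}\ \Big/\ \int_{-1/\kappa}^{s_0}\frac{ds}{\sqrt D}.\tag{5}$$
Normalize the rectangle to $(0,\log R)\times(-\pi,0)$, with $\mathcal J$ on the left and the outer gap on top. Exponentiate, and reflect across the gaps. This gives a conformal map $\Psi$ from the complement of $\mathcal I\cup\mathcal J$ onto the annulus $\{1<|z|<R\}$, with
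$$|\Psi|=1\text{ on }\mathcal J,\qquad|\Psi|=R\text{ on }\mathcal I,\qquad\Psi(\infty)=R^\omega,\qquad\Psi(\bar s)=\overline{\Psi(s)} .$$

**Proof of Proposition 1.** Equations (1) and (5) give $0<\omega<1$. We use the identity $\int_b^\infty x^{-3/2}(x-b)^{-1/2}dx=2/b$.

For $\rho\le1$ and $\varepsilon\le1/4$, the numerator of (5) is of order $1/s_1$. Put $\ell=s_0+1/\kappa\in[1/2,4/3]$. The denominator is of order
$$s_1^{-1/2}\int_0^\ell\frac{dx}{\sqrt{x(x+\kappa-1/\kappa)(\ell-x)}}\asymp s_1^{-1/2}\log(2/\rho).$$
Since $s_1\asymp1/\varepsilon$, the first estimate follows. As $\rho\to\infty$ with $\varepsilon$ fixed, the numerator of (1) is of order $1/\kappa$ and its denominator is of order $\kappa^{-1/2}$. ∎

**Lemma 3 (Matching Extremals).** For sufficiently small $\eta$, the following hold.

(a) There is $w\in L^2(\Pi)$ with $\mathbb E_\Pi w=1$ such that, on every instance,
$$\|\mathbb E_\Pi[w(\alpha)\theta(\alpha)]-\theta_1^*\|^2+\eta\,\mathbb E_\Pi w^2\le C\,\mathfrak r(\eta).$$

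(b) There are an instance of dimension $L+M+3$ and a unit vector $v$ such that $f=\langle v,\theta(\cdot)\rangle$ satisfies
$$\mathbb E_\Pi f^2\le C\eta,\qquad f(e_1)^2\ge c\,\mathfrak r(\eta).$$
If $\varepsilon>0$, then also $\sup_{\mathcal A}f^2\le C\eta$.

Both cases of the proof use the fact that, under the unconditioned Dirichlet law, $t\sim\mathrm{Beta}(A,a)$ is independent of $\beta$.

**Proof for $\varepsilon>0$.**

**Step 1. Two Chebyshev-type functions.** Let $k$ be the least integer with $R^{-k}\le\sqrt\eta$. Put
$$F=\tfrac12R^{-k}\big[(\Psi/R)^k+(R/\Psi)^k\big],\qquad G=\tfrac12\big[\Psi^k+\Psi^{-k}\big].$$
The two boundary values of $F$ on $\mathcal I$ are real and conjugate to each other, hence equal. By Morera's theorem, $F$ extends across $\mathcal I$ and is admissible off $\mathcal J$. In the same way, $G$ is admissible off $\mathcal I$. From the definitions,
$$|F|\le1,\qquad \sup_{\mathcal I}|F|\le R^{-k},\qquad F(\infty)\ge\tfrac12R^{-k\omega},$$
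$$|G|\le R^k,\qquad \sup_{\mathcal J}|G|\le1,\qquad G(\infty)\ge\tfrac12R^{k\omega}.$$
Every $\alpha\in\mathcal A$ has $s\in\mathcal I$. Lemma 2 applied to $F$ therefore proves (b).

**Step 2. A signed density on $\mathcal I$.** The unconditioned density $\varpi$ of $s$ is proportional to $s^{a-1}(1+s)^{-a-A}$. So $\varpi(s)\ge c(s-s_0)^a$ on $\mathcal I$.

Let $\chi$ map the complement of $\mathcal I$ onto the unit disc by inverting the Joukowski relation
$$s-s_0=(s_1-s_0)\frac{(1+\chi)^2}{4\chi}.$$
Put $h=4\chi(1+\chi)^{\lceil a\rceil}/(s_1-s_0)$. This function is admissible off $\mathcal I$, and $s\,h(s)\to1$ at infinity. On $\mathcal I$ it satisfies $|h|^2\le C(s-s_0)^{\lceil a\rceil}\le C\varpi$.

Apply (2) to $H=hG/G(\infty)$. The resulting density $\varphi$ satisfies
$$\int_{\mathcal I}\varphi=1,\qquad \varphi^2\le CR^{2k(1-\omega)}\varpi,\qquad \Big|\int_{\mathcal I}\varphi\,g_\lambda\,ds\Big|=\lambda|H(-\lambda)|\le CR^{-k\omega}.$$

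**Step 3. Lift to the simplex.** For $M\ge3$, let $\mathcal B=\{\beta:\max_m\beta_m\le1-\varepsilon\}$. This set has positive probability because $\varepsilon<1/2$. For $M=2$, let $\mathcal B=\{e_2\}$. In both cases $\{s\in\mathcal I,\ \beta\in\mathcal B\}\subseteq\mathcal A$.

Define $w$ by $w\,d\Pi=\varphi(s)\,ds\otimes\mathrm{Law}(\beta\mid\mathcal B)$, using the unconditioned law of $\beta$. Then
$$\mathbb E_\Pi w^2\le C\int_{\mathcal I}\varphi^2/\varpi\le CR^{2k(1-\omega)}\le C\eta^{\omega-1}.$$
By (3), the squared bias is at most $CR^{-2k\omega}\le C\eta^\omega$. This proves (a). ∎

**Proof for $\varepsilon=0$.**

**Step 1. The reproducing kernel.** The orthonormal polynomials $P_j$ of $\mathrm{Beta}(A,a)$ satisfy $P_j(0)^2\asymp(j+1)^{2A-1}$ (Szegő, 1975, (4.1.1) and (4.3.3)). Let $K_k(t)=\sum_{j\le k}P_j(0)P_j(t)$. Then $\mathbb E[K_kP]=P(0)$ for every $P$ of degree at most $k$, and
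$$\Lambda_k:=K_k(0)=\mathbb EK_k^2\asymp k^{2A}\qquad(k\ge1).$$

**Step 2. Part (a).** Take $w=K_L(t)$. Since $\mathbb E[wp_\lambda]=p_\lambda(0)=0$, we have $|\mathbb E[wg_\lambda]|\le\eta\sqrt{\Lambda_L}$. Now apply (3) and use $\Lambda_L\asymp\log^{2A}(1/\eta)$.

**Step 3. Part (b).** Let $\chi$ now be the inverse Joukowski map of $\mathcal J$, divided by its value at $s=0$. It maps the complement of $\mathcal J$ conformally onto a fixed disc. As a function of $t$, it is an increasing diffeomorphism of $[0,1]$. Thus $\chi\asymp t$ and $1-\chi\asymp1-t$, so the density of $\chi$ is at most $C$ times the $\mathrm{Beta}(A,a)$ density.

The polynomial $P=K_k/\sqrt{\Lambda_k}$ has bounded $L^2$ norm on $[1/4,3/4]$. Expanding it in Legendre polynomials shows that $|P|\le C_2^k$ on the disc, for some $C_2>1$. Take
$$k=\Big\lfloor\frac{\log(1/\eta)}{2\log C_2}\Big\rfloor,\qquad F=\sqrt\eta\,P\circ\chi .$$
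Then $|F|\le1$, $\mathbb E_\Pi F^2\le C\eta$, and $F(\infty)^2=\eta\Lambda_k\ge c\,\mathfrak r(\eta)$. Apply Lemma 2. ∎

### B.3 Least-Squares Uploads

**Lemma 4 (Upload Errors).** In model LS, conditionally on the mixtures, every unit vector $z$ satisfies
$$\|\langle z,\hat\theta_i-\theta(\alpha_i)\rangle\|_{L^4}\le C(n^{-1/2}+d/n).$$
In both models, conditionally on the mixtures, $\mathbb E\|\Xi\|_{\rm op}^2\le CN\eta$.

**Proof.** In model BE, $\|\Xi\|_{\rm op}^2\le\|\Xi\|_F^2\le N\delta^2$. Now consider model LS.

**Step 1. Expand the estimator.** Fix a client. Let $\Phi=\Phi(\alpha)$, let $\hat\Phi$ be its sample second-moment matrix, and let $r_j=y_j-\langle\theta(\alpha),x_j\rangle$. Then
$$\hat\theta-\theta(\alpha)=\xi+\xi',\qquad \xi=\frac1n\sum_j\Phi^{-1}x_jr_j,\qquad \xi'=-\hat\Phi^{-1}(\hat\Phi-\Phi)\xi .$$
The summands of $\xi$ are centered, and their one-dimensional projections have bounded twelfth moments. The Marcinkiewicz–Zygmund inequality gives $\|\langle z,\xi\rangle\|_{L^{12}}\le C/\sqrt n$. Summing over coordinates gives $\|\xi\|_{L^{12}}\le C\sqrt{d/n}$.

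**Step 2. Bound the remainder.** The features are sub-Gaussian, so $\|\hat\Phi-\Phi\|_{\rm op}$ has $L^{12}$ norm at most $C\sqrt{d/n}$ (Vershynin, 2018, Theorem 4.6.1).

Given the latent task labels, some task has $n'\ge n/M\ge2d$ samples. A standard Gaussian $n'\times d$ matrix satisfies
$$\Pr(\sigma_{\min}\le\tau\sqrt{n'})\le(2e\tau)^{n'/2}\qquad\text{for }\tau\le1/(2e)$$
(Halko et al., 2011, Proposition A.3). Hence $\|\hat\Phi^{-1}\|_{\rm op}$ has bounded $L^{12}$ norm. Hölder's inequality gives $\|\xi'\|_{L^4}\le Cd/n$, which proves the first claim.

**Step 3. Bound the operator norm.** Given the label $m$, the pair $(x_j,r_j)$ is Gaussian with $\operatorname{Var}r_j\ge1$. So $x_j=b_mr_j+x_j^\perp$, where $\|b_m\|\le C$ and $x_j^\perp$ is independent of $r_j$ with covariance at most $\kappa I$. Split $\xi$ accordingly.

The first part is an average of $n$ centered i.i.d. vectors with bounded mean squared norm. Across the clients, it contributes at most $CN/n$ in expected squared Frobenius norm.

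Given all labels and residuals, the second parts are independent centered Gaussian columns. Their covariances are at most $\kappa n^{-2}\max_i\sum_jr_{ij}^2$ times the identity. Add independent Gaussian noise to make the columns isotropic, and apply Jensen's inequality. The expected squared operator norm is then at most
$$C\,\frac{d+N}{n}\,\mathbb E\max_i\frac1n\sum_jr_{ij}^2\le C\,\frac{d+N}{n}\Big(1+\sqrt{N/n}\Big).$$
The remainders $\xi'$ contribute at most $CNd^2/n^2$. By Assumption 3, all three contributions are $O(d/n)=O(N\eta)$. ∎

### B.4 Proof of Theorem 1

**Step 1. Hide one direction.** Take the instance of Lemma 3(b), of dimension $k=L+M+3\le d/2$. Multiply its experts by a small constant so that $\mathbb E_\Pi f^2\le c_1\eta$, with $c_1\le1$ to be chosen below. When $\varepsilon>0$, arrange also that $\sup_{\mathcal A}f^2\le c_1\eta$. Extend the instance to $\mathbb R^d$ with identity covariance and zero coefficients.

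Let $\mathcal H=\operatorname{span}(v)\oplus(\mathbb R^k)^\perp$. For a unit vector $u\in\mathcal H$, let $\mathsf P_u$ be the image of the instance under an orthogonal map that fixes $\mathcal H^\perp$ pointwise and sends $v$ to $u$. The choice of map does not matter, because the instance is invariant under orthogonal maps that fix $\mathbb R^k$ pointwise. Under $\mathsf P_u$, the projection of $\theta(\alpha)$ onto $\mathcal H$ is $f(\alpha)u$.

Choose a $1/2$-separated set $U$ of unit vectors in $\mathcal H$ with $\log|U|\ge cd$. The corresponding first experts are $|f(e_1)|/2$-separated.

**Step 2. Compare two hypotheses by a reflection.** For distinct $u,u'\in U$, put $z=(u-u')/\|u-u'\|$ and $O=I-2zz^\top$. The reflection $O$ maps $\mathsf P_u$ to $\mathsf P_{u'}$. The formula for the divergence between Gaussians gives
$$\mathrm{KL}\big(\mathcal N(b,\Sigma)\,\|\,\mathcal N(Ob,O\Sigma O)\big)=2(z^\top\Sigma^{-1}z)\big(z^\top\Sigma z+\langle z,b\rangle^2\big)-2.\tag{6}$$
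A public pair $(x,y)$ is a centered Gaussian vector with condition number at most $16\kappa$. By (6), applied in $\mathbb R^{d+1}$, the public data contribute divergence at most $32\kappa Mn_0$.

**Step 3. Bound the information in the uploads.** In model BE, let the adversary upload the projection of $\theta(\alpha_i)$ onto $\mathcal H^\perp$. Its error is $|f(\alpha_i)|\le\delta$, and it does not depend on $u$.

In model LS, fix $\alpha_i$. Given the client's features and latent labels, its upload is Gaussian with covariance $\hat\Phi^{-1}/n$. Least squares is orthogonally equivariant, so the upload under $\mathsf P_{u'}$ has the law of $O\hat\theta_i$ under $\mathsf P_u$. Joint convexity of the divergence and (6) bound this client's contribution by
$$2n\,\mathbb E\big[(z^\top\hat\Phi z)\langle z,\hat\theta_i\rangle^2\big]\le Cn\,\|\langle z,\hat\theta_i\rangle\|_{L^4}^2\le C\big(nf(\alpha_i)^2+1+d^2/n\big).$$
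The last inequality uses Lemma 4 and $|\langle z,\theta(\alpha_i)\rangle|\le|f(\alpha_i)|$.

**Step 4. Apply Fano's inequality.** The mixtures have the same law under every hypothesis. In model LS, the total pairwise divergence is therefore at most
$$C\big(n_0+Nn\,c_1\eta+N+Nd^2/n\big)\le C(c_0+c_1)\,d .$$
In model BE, only the term $n_0$ is present. For small $c_0$ and $c_1$, every test for $u$ errs with average probability at least $1/2$. Hence
$$\mathcal R^*_{\rm known}\ge f(e_1)^2/32\ge c\,\mathfrak r(\eta).\qquad∎$$

### B.5 Proof of Theorem 2

Let $w\in L^2(\Pi)$ have mean one. Put $V=\mathbb E_\Pi w^2\ge1$ and $B=\|\mathbb E_\Pi[w\theta]-\theta_1^*\|$. We prove both bounds with $B^2+\eta V$ in place of $\mathfrak r(\eta)$. Lemma 3(a) then gives the theorem.

**Step 1. Control the sampled mixtures.** Polynomials of degree at most $L$ on the simplex form a space of dimension $p_0=\binom{L+M-1}{M-1}$. Let $\psi(\alpha)\in\mathbb R^{p_0}$ list an orthonormal basis of this space in $L^2(\Pi)$.

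By Markov's inequality on convex bodies (Wilhelmsen, 1974), any such polynomial $P$ is $CL^2\|P\|_\infty$-Lipschitz on $\mathcal A$, where the supremum norm is over $\mathcal A$. So $|P|\ge\|P\|_\infty/2$ on the copy of $\mathcal A$ shrunk toward a maximizer by the factor $\tau=c/L^2$.

That copy has $\Pi$-measure at least $c\tau^C$. Indeed, shrinking multiplies volume by $\tau^{M-1}$ and leaves each coordinate at least $\tau$ times its old value. This suffices for $a\ge1$, and for $a<1$ the density is bounded below. Therefore
$$\sup_{\mathcal A}\|\psi\|^2=\sup_P\frac{\|P\|_\infty^2}{\mathbb E_\Pi P^2}\le CL^C .$$
By the matrix Chernoff inequality (Tropp, 2012), the matrix $W=N^{-1}\sum_i\psi(\alpha_i)\psi(\alpha_i)^\top$ satisfies $W\succeq I/2$ except with probability
$$p_0\exp\big(-N/(8\sup\nolimits_{\mathcal A}\|\psi\|^2)\big)\le\eta .$$

**Step 2. Construct exact quadrature weights.** On that event, define $\mathbf w\in\mathbb R^N$ by
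$$\mathbf w_i=N^{-1}\psi(\alpha_i)^\top W^{-1}\mathbb E_\Pi[w\psi].$$
Then $\sum_i\mathbf w_iP(\alpha_i)=\mathbb E_\Pi[wP]$ for every $P$ of degree at most $L$. Bessel's inequality gives $\|\mathbf w\|^2\le2V/N$, so $\|\mathbf w\|_1\le\sqrt{2V}$. Apply the quadrature identity to $\theta_L$ and use (4):
$$\|\hat\Theta\mathbf w-\theta_1^*\|\le B+C\eta\sqrt V+\|\Xi\|_{\rm op}\sqrt{2V/N}.$$
A server that knows the mixtures outputs $\hat\Theta\mathbf w$ on this event and $0$ otherwise. By Lemma 4, its risk is at most $C(B^2+\eta V)$.

**Step 3. Pass to the singular subspace.** The matrix with columns $\theta_L(\alpha_i)$ has rank at most $p_0\le p$. Hence $\sigma_{p+1}(\hat\Theta)\le\|\Xi\|_{\rm op}+\kappa\eta\sqrt N$. On the event of Step 1,
$$\operatorname{dist}(\theta_1^*,\mathcal V_p)\le\|\hat\Theta\mathbf w-\theta_1^*\|+\sigma_{p+1}(\hat\Theta)\|\mathbf w\|.$$
The distance is always at most 1. Thus $\mathbb E\operatorname{dist}(\theta_1^*,\mathcal V_p)^2\le C(B^2+\eta V)$.

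**Step 4. Fit the public data.** Condition on the uploads and write $\|x\|_{\Phi_1}^2=x^\top\Phi_1x$. Let $\theta^\circ$ be the projection of $\theta_1^*$ onto $\mathcal V_p$ in this norm, and put
$$\Delta^2=\|\theta^\circ-\theta_1^*\|_{\Phi_1}^2\le\kappa\operatorname{dist}(\theta_1^*,\mathcal V_p)^2 .$$
The residual $y-\langle\theta^\circ,x\rangle$ has variance $1+\Delta^2$. It is uncorrelated with the projection of $x$ onto $\mathcal V_p$, hence independent of it. The mean of the inverse Wishart law gives
$$\mathbb E\|\tilde\theta-\theta_1^*\|_{\Phi_1}^2\le\Delta^2+(1+\Delta^2)\frac{p}{n_0-p-1}.$$
Since $\Phi_1\succeq I$, averaging over the uploads completes the proof. ∎

For Remark 1, let $w_{\rm aff}$ be the affine function satisfying $\mathbb E_\Pi[w_{\rm aff}P]=P(e_1)$ for every affine $P$. It has $V\le C$, and $B=0$ whenever $\theta(\alpha)$ is affine.

### B.6 Proof of Theorem 3

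Take $\Phi_m=I$ and let $\theta_m^*$ be the $m$th basis vector. Put $Y=\hat\Theta-\theta_1^*\mathbf 1^\top$ and $t_i=1-\alpha_{i1}$. Weights $w\in\Delta^{N-1}$ have error $\|Yw\|$. The first coordinate of $Yw$ shows that
$$\sum_iw_it_i\le\|Yw\|+\|\Xi\|_{\rm op}\|w\|.\tag{7}$$

**Step 1. Upload noise cannot be canceled.** With probability at least $1-Ne^{-cn}$, every client has $\hat\Phi\preceq4I$. Condition on such features and on the latent labels. Each upload then has covariance at least $I/(4n)$. So we may write $Y=Y_0+Z/(2\sqrt n)$, with $Z$ standard Gaussian and independent of $Y_0$.

Project onto a $(d-N)$-dimensional subspace orthogonal to the columns of $Y_0$. Since $N\le c_0d$, the smallest singular value bound in Lemma 4 applies to the projection of $Z$. It gives $\sigma_{\min}(Y)\ge c\sqrt{d/n}$ with overall probability at least $0.9$.

By Lemma 4, $\|\Xi\|_{\rm op}\le C\sqrt{d/n}$ with probability at least $0.9$. On both events, (7) implies that every $w\in\Delta^{N-1}$ satisfies
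$$\|Yw\|\ge c\Big(\sum_iw_it_i+\sqrt{N\eta}\,\|w\|\Big).\tag{8}$$

**Step 2. Count the near-pure clients.** If $\varepsilon>0$, every $t_i\ge\varepsilon$ and the claim follows from (8).

Let $\varepsilon=0$ and fix $\tau\in(0,1)$. By Markov's inequality, with probability at least $0.9$ no more than $CN\tau^A$ clients have $t_i\le\tau$. If these clients carry at most half of the weight, then $\sum_iw_it_i\ge\tau/2$. Otherwise $N\|w\|^2\ge c\tau^{-A}$. With $\tau=\eta^{1/(2+A)}$, (8) gives $\|Yw\|\ge c\tau$ in both cases.

Under the constraint $w_i\le M/N$, these clients carry weight at most $CM\tau^A$. A sufficiently small constant $\tau$ forces the first case. ∎

### B.7 Proof of Theorem 4

**Step 1. Leave room in the spectrum.** Take the instance of Lemma 3(b), on $\mathbb R^k$, for dispersion $\rho'$ and $\eta=\delta^2$. Shrink its experts by a constant factor so that
$$\|\theta_m^*\|\le1/\kappa,\qquad \sup_{\mathcal A}|f|\le\delta,\qquad |f(e_1)|\ge c\,\delta^{\omega(\varepsilon,\rho')}.$$
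Choose $\gamma\in(0,1)$ with $(1+2\gamma)(1+\rho')\le\kappa-2\gamma$. Extend the instance to $\mathbb R^d$ as in Appendix B.4, and multiply all covariances by $1+2\gamma$. This leaves $\theta(\alpha)$ unchanged. Call the result the base instance.

**Step 2. Attach a chain.** Let $u_0=v$, and let $u_1,\dots,u_{T+1}$ be a uniformly random orthonormal frame orthogonal to $\mathbb R^k$. Put
$$\Gamma_j=\gamma\sum_{\ell=1}^j(u_{\ell-1}u_\ell^\top+u_\ell u_{\ell-1}^\top),\qquad \Phi'_m=\Phi_m+\Gamma_{T+1},\qquad \theta'_m=(\Phi_m')^{-1}\Phi_m\theta_m^* .$$
Since $\|\Gamma_{T+1}\|_{\rm op}\le2\gamma$, the new instance satisfies Assumption 1. It has the same $\mu(\alpha)$ as the base instance. As $\Gamma_{T+1}\theta(\alpha)=\gamma f(\alpha)u_1$, its client optima are
$$\theta'(\alpha)=\theta(\alpha)-\gamma f(\alpha)\,\Phi'(\alpha)^{-1}u_1 .$$
The base optima $\theta(\alpha_i)$ are therefore valid uploads, and they do not depend on the frame.

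The block of $(\Phi_1')^{-1}$ on $u_1,\dots,u_{T+1}$ is the inverse of a Schur complement. That complement is tridiagonal, with off-diagonal entries $\gamma$ and eigenvalues in $[1,\kappa]$. By the cofactor formula, the corner entry of its inverse has modulus at least $\gamma^T/\kappa^{T+1}$. Hence
$$|\langle u_{T+1},\theta_1'\rangle|\ge\Delta:=(\gamma/\kappa)^{T+1}|f(e_1)| .$$

**Step 3. Reveal one direction per round.** In round $j$, the adversary returns $(\Phi(\alpha_i)+\Gamma_j)z-\mu(\alpha_i)$ whenever this is within $\delta$ of the true answer. Otherwise it returns the true answer.

Consider the ideal run, in which the truncated answer is always returned. Project the final estimate onto the unit ball, which cannot increase its error, and treat it as a query of round $T+1$. In the ideal run, the queries of round $j$ depend only on the mixtures, the public data, the server's randomness, and $u_1,\dots,u_{j-1}$.

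Put $\tau=\min\{\Delta/2,\ \delta/(2T+2)\}$. Let $\mathcal E$ be the event that, in the ideal run, a query $z$ of some round $j$ has $|\langle z,u_\ell\rangle|>\tau$ for some $\ell\ge j$. Outside $\mathcal E$, every round-$j$ query has $\|(\Gamma_{T+1}-\Gamma_j)z\|\le\delta$. The real and ideal runs then coincide, and the final error is at least $\Delta/2$.

**Step 4. Bound the probability of $\mathcal E$.** Let $\mathbb P$ be the true joint law. Let $\mathbb P_0$ be the law in which the public data come from the base instance instead, independently of the frame.

Under $\mathbb P_0$, given the information available in round $j$, each $u_\ell$ with $\ell\ge j$ is uniform on the unit sphere of a subspace of dimension at least $d-k-T$. So $\mathbb P_0(\mathcal E)\to0$ as $d\to\infty$, uniformly over servers.

The two instances differ only on a subspace of dimension $k+T+1$. Thus $\mathrm{KL}(\mathbb P\|\mathbb P_0)$ is bounded independently of $d$. The data-processing inequality gives
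$$\mathbb P(\mathcal E)\le\frac{\mathrm{KL}(\mathbb P\|\mathbb P_0)+\log2}{\log(1/\mathbb P_0(\mathcal E))}\longrightarrow0 .$$
For large $d$, the risk averaged over the frame is at least $\Delta^2/8$. This proves (a).

**Step 5. The upper bound.** Apply Steps 1 and 2 of Appendix B.5 to $w_{\rm aff}$. With probability at least $1-\delta^2$, they give weights with $\sum_i\mathbf w_i\alpha_i=e_1$ and $\|\mathbf w\|_1\le C$. On the complementary event, output $0$.

The half-gradient is linear in $\alpha$, so the weighted sum of the replies is within $C\delta$ of $\Phi_1(z-\theta_1^*)$. A gradient step of size $1/\kappa$, projected onto the unit ball, gives
$$\|z^+-\theta_1^*\|\le q\|z-\theta_1^*\|+C\delta .$$
Starting from zero, the error is at most $C\delta$ after $L=O(\log(1/\delta))$ rounds. This proves (b). ∎
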